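# Stable Marriage: The Best and the Worst That Loyalty Can Do

Claude

*Autonomous unpublished manuscript*

## Abstract

We study doctor-proposing deferred acceptance with $n+1$ doctors and $n$ hospitals, where hospitals are loyal to the doctor they currently hold. Ronen, Hess, Belfer, Mauras and Eden (2025) showed that under uniformly random preferences, additive loyalty has to be almost total to offset the competition caused by the extra doctor. We determine how much can be gained by changing the form of loyalty, and how much can be lost by changing the hospitals' preferences.

For uniformly random preferences, we find the optimal trade-off between the two sides over all loyalty rules that depend on the ranks of the incumbent and the proposer. Let $\ln n\ll k\le n/2$. With high probability, no such rule improves by a constant factor on both an average rank of $k/2$ for hospitals and an average rank of $\frac nk\ln\frac{k}{\ln n}$ for doctors. A simple rule, which is less loyal than additive loyalty $k$, attains both values. In particular, no such rule restores the outcome of the balanced market.

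For uniformly random doctors and fixed hospital preferences, loyalty can create the effect it was meant to prevent. We construct hospital preferences under which the doctors' expected rank is $O(\log n)$ without loyalty and $\Theta(n)$ with additive loyalty $1$. Under additive loyalty $k$, the worst case over hospital preferences and proposal orders is $n-k$, up to logarithmic factors.

## 1 Introduction

The Deferred Acceptance algorithm (DA) of Gale and Shapley [4] matches doctors to hospitals by letting doctors propose in order of preference, while each hospital holds its best offer so far. When preferences are uniformly random and each side has $n$ agents, doctors obtain an average rank of about $\ln n$, and hospitals about $n/\ln n$ [9, 15]. Other stable matchings divide the gains differently, but with high probability all of them obey Pittel's law of hyperbola: the product of the two average ranks is about $n$ [10]. Ashlagi, Kanoria and Leshno [1] discovered that one extra doctor moves the market to the opposite end of this curve, with rank $\Theta(n/\log n)$ for doctors and $\Theta(\log n)$ for hospitals.

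Ronen, Hess, Belfer, Mauras and Eden [13] asked whether loyalty can prevent this reversal. Under their *additive loyalty* $k$, a hospital replaces its doctor only by one who is more than $k$ positions better. They proved that the doctors' expected rank is

- $\Theta(\log n)$ for $k>n-\sqrt n$;
- $O(\sqrt n\log n)$ for $k\ge n/\log n$;
- $\Omega(\sqrt n/\log n)$ for $\sqrt n\ln n\le k\le n-\sqrt n\ln n$.

**The Limits of Loyalty.** In the balanced market, the logarithmic upper bound of [13] holds for every consistent acceptance rule, and its proof does not use the hospitals' preferences. The unbalanced bounds concern one rule and one distribution of hospital preferences. This leaves two questions. Can a rank-dependent form of loyalty, as suggested in the discussion of [13], undo the competition? And does loyalty still help doctors when the hospitals' preferences are not uniform?

### 1.1 Our Results

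Throughout, there are $n+1$ doctors with independent, uniformly random preferences. We write $R_D$ and $R_H$ for the average ranks that the matched doctors and the hospitals give their partners.

**Random Hospitals.** In Section 3, hospital preferences are uniformly random. Each hospital may use its own loyalty rule, which is any consistent rule that depends only on the ranks of the incumbent and the proposer. For $\ln n\ll k\le n/2$, let
$$\tau=\frac nk\ln\frac{k}{\ln n}.$$
Theorem 3.1 shows that for all rules and all proposal orders, with high probability,
$$R_D\ge(1-o(1))\,\tau\qquad\text{or}\qquad R_H\ge(1-o(1))\,\frac k2 .$$
Theorem 3.2 shows that both leading constants are optimal. They are attained by *satisficing*: a hospital never leaves one of its top $k$ doctors, and has no loyalty to anyone else.

Along this frontier, the product $R_DR_H$ exceeds Pittel's hyperbola by the unbounded factor $\frac12\ln(k/\ln n)$. If hospitals are to keep their balanced-market rank $n/\ln n$, doctors must have rank at least $(\frac12-o(1))\ln^2n$. If doctors are to have rank $O(\log n)$, hospitals must have rank $\Omega(n)$.

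Satisficing accepts every proposal that additive loyalty $k$ would accept, so its outcome is stable in the sense of [13] for the same $k$. Theorem 3.1 also shows that, asymptotically, no rule with this property is better for doctors. At $k=n/2$, satisficing gives doctors rank $(2+o(1))\ln n$, whereas the more loyal additive rule gives expected rank $\Omega(\sqrt n/\log n)$.

**Arbitrary Hospitals.** In Section 4, we return to additive loyalty and fix the hospitals' preferences. Theorem 4.1 gives preferences for which $\mathbb E[R_D]=O(\log n)$ at $k=0$ and $\mathbb E[R_D]=\Theta(n)$ at $k=1$, under every proposal order. Each hospital's list is obtained from one common list by moving at most two doctors to the top.

Theorem 4.2 shows that for $k\le n-2$, the worst case of $\mathbb E[R_D]$ over hospital preferences and proposal orders lies between $\Omega\big(\frac{n-k}{\log(n-k)}\big)$ and $O(n-k+\log n)$. Hence neither of the two upper bounds listed above extends to arbitrary hospital preferences. A polylogarithmic guarantee requires $k=n-\mathrm{polylog}(n)$.

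### 1.2 Related Works

The model and the closest results are those of [13]. The unbalanced market without loyalty is analyzed in [1], by Pittel [11], and by Cai and Thomas [2]. Mauras, Prałat and Vetta [8] analyze its doctor-proposing dynamics directly. Our lower bound builds on an idea present in both [13] and [8]: DA cannot stop while sufficiently many hospitals would still accept their top-ranked doctors. We show that every rule either leaves such a set of hospitals or pays in hospital rank. We also use Wilson's amnesiac proposers [15] and the principle of deferred decisions [7]. The notion of satisficing is due to Simon [14].

Several papers relax stability or limit competition in other ways. Pittel and Rudov [12] estimate the expected number of matchings that are stable under switching costs. Hamdan [5] tolerates small priority violations, and reports improved ranks in simulations of random markets. Che and Tercieux [3] interrupt DA with a centrally operated circuit breaker, and Kanoria, Min and Qian [6] show that short lists can remove the stark effect of competition. We know of no earlier work that optimizes over loyalty rules, or that analyzes loyalty in the unbalanced market for worst-case hospital preferences.

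### 1.3 Organization

Section 2 describes the model and our tools. Section 3 treats random hospitals, and Section 4 treats arbitrary hospitals. Section 5 lists what remains open.

## 2 Preliminaries

There are $n$ hospitals and $N=n+1$ doctors. Preferences are strict and complete, and rank $1$ is the best. We call an unmatched doctor *free* and an unmatched hospital *empty*.

In each step of DA, an *order* selects a free doctor, who proposes to the best hospital he has not yet tried. As in [13], the order is any function of the past proposals and answers. The algorithm ends when a free doctor has tried every hospital. All hospitals are matched at that point. If $P$ is the total number of proposals, then
$$R_D=P/n-1 .$$
The *load* of a hospital is the number of proposals it has received. We write $H_n$ for the $n$th harmonic number, and "whp" for "with probability $1-o(1)$".

**Definition 2.1 (Loyalty Rule).** A *rule* is a function $a:[N]\to\{0,\dots,N-1\}$ with $a(r)<r$ for all $r$. A hospital that uses $a$ and holds a doctor of rank $r$ has *threshold* $a(r)$. An empty hospital has threshold $N$. A proposal is accepted if and only if the proposer's rank is at most the threshold.

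These are exactly the consistent acceptance functions of [13] that depend only on the two ranks. We do not assume that $a$ is monotone. Two examples are
$$\text{additive loyalty }k:\ \ a(r)=\max\{r-k-1,0\},\qquad k\text{-satisficing}:\ \ a(r)=\begin{cases}0&r\le k,\\ r-1&r>k.\end{cases}$$
A rule is *at most $k$-loyal* if $a(r)\ge r-k-1$ for all $r$. Both examples have this property.

**Observation 2.1.** *A hospital's threshold and the rank of its incumbent never increase. No doctor whom the hospital would currently accept has proposed to it before.*

*Proof.* An accepted rank is at most the old threshold and exceeds the new one. A rejected rank exceeds the threshold at the time of rejection. ∎

So when DA ends, no doctor prefers to his match a hospital that would accept him. If all rules are at most $k$-loyal, the outcome is therefore also stable under additive loyalty $k$.

**Amnesiac Doctors and Clocks.** We use a continuous-time version of Wilson's device. Each hospital has an independent Poisson clock of rate $1$. When the clock of $h$ rings, the selected doctor proposes to $h$. If he has already done so, the ring is *wasted* and he remains selected. Each proposal then goes to a uniformly random untried hospital, as required.

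**Hospital Ranks.** When hospital preferences are uniformly random, we give each hospital $h$ an independent uniformly random permutation $\rho_h$ of $[N]$. The $i$th doctor to propose to $h$ receives rank $\rho_h(i)$.

### 2.1 Probabilistic Facts

We use the Chernoff and Hoeffding bounds, and the following standard facts.

**Fact 2.1.** *Suppose that trials are performed sequentially, possibly stopping at some point, and that each succeeds with conditional probability at least $p$. The probability that at least $b$ trials are performed and at most $bp/2$ of the first $b$ succeed is at most $e^{-bp/8}$.*

**Fact 2.2.** *The expected number of events of a given kind up to a stopping time equals the expected integral of their rate up to that time.*

**Fact 2.3.** *The $i$th smallest element of a uniformly random $v$-element subset of $[m]$ has mean $i(m+1)/(v+1)$.*

## 3 Random Hospitals

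In this section all preferences are independent and uniformly random. The integer $k=k(n)$ satisfies $k/\ln n\to\infty$ and $k\le n/2$. The rules and the order may depend on $n$. Put
$$L=\ln\frac{k}{\ln n},\qquad \tau=\frac{nL}{k}.$$
With $y=k/\ln n$ we have $\tau=\frac{n}{\ln n}\cdot\frac{\ln y}{y}$, which decreases in $y$ for $y\ge e$. Hence
$$L\to\infty,\qquad (2-o(1))\ln n\le\tau=o(n/\ln n).$$
We assume throughout that $n$ is sufficiently large.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$, and consider any rules $(a_h)$ and any order.*

1. *Whp, $R_D\ge(1-\varepsilon)\tau$ or $R_H\ge(1-\varepsilon)k/2$.*
2. *Suppose that all rules are at most $k$-loyal or, more generally, that*
$$a_h(r)\ge\min\{r-k-1,\ k\}\quad\text{for all }h\text{ and }r.\tag{1}$$
*Then whp $R_D\ge(1-\varepsilon)\tau$.*

**Theorem 3.2.** *If every hospital is $k$-satisficing, then under any order, $R_D/\tau\to1$ and $R_H/(k/2)\to1$ in probability.*

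### 3.1 A Lower Bound

We examine the moment when a hospital's threshold first drops below $k$. The doctor accepted at that moment is no better than a random member of its top $k$. If the new threshold is tiny, the hospital is likely to keep him, and hospitals pay. Otherwise the hospital may remain available for a long time, and doctors pay.

Set
$$\delta=\varepsilon/10,\qquad t=(1-\delta)\tau,\qquad q=\lceil\delta^2n/\tau\rceil .$$
Note that $q=o(k)$. Call a hospital *open* if its threshold is at least $q$.

Let $r_h(i)$ and $\theta_h(i)$ be the incumbent's rank and the threshold of $h$ after it has processed $\rho_h(1),\dots,\rho_h(\min\{i,N\})$. They depend on $\rho_h$ alone, and are defined even if DA sends fewer than $i$ proposals to $h$. Let $\sigma_h$ be the first index $i$ with $\theta_h(i)<k$. It exists because $\theta_h(N)=0$. Define
$$Y_h=\rho_h(\sigma_h),\qquad \beta_h=\Pr[a_h(Y_h)\ge q],\qquad \beta=\frac1n\sum_h\beta_h .$$

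**Lemma 3.1.** $\mathbb E[\min\{Y_h,k\}]\ge k/2$.

*Proof.* Let $r\le k$. Since $a_h(r)<k$, the event $Y_h=r$ is the disjoint union over $i$ of the events $\{\theta_h(i-1)\ge k,\ \rho_h(i)=r\}$. When $\theta_h(i-1)\ge k$, all ranks in $[k]$ are unused by Observation 2.1, so they are equally likely to come next. Thus $\Pr[Y_h=r]$ is the same for all $r\le k$, and is at most $1/k$. It follows that $\min\{Y_h,k\}$ stochastically dominates the uniform distribution on $[k]$. ∎

We first consider the case where $\beta$ is small.

**Lemma 3.2.** *If $\beta\le\delta$, then whp $P>n\tau$ or $R_H\ge(\frac12-5\delta)k$.*

*Proof.* Let $z=\lfloor\tau/\delta\rfloor=o(n)$. We have $r_h(z)\ge Y_h$ unless a proposal with index in $(\sigma_h,z]$ is accepted. Given $a_h(Y_h)<q$, this has probability at most $z(q-1)/(N-z)\le2\delta$. By Lemma 3.1,
$$\mathbb E[\min\{r_h(z),k\}]\ge\left(\tfrac12-\beta_h-2\delta\right)k .$$
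The variables $\min\{r_h(z),k\}$ are independent and lie in $[0,k]$. By Hoeffding's inequality, their average is whp at least $(\frac12-4\delta)k$.

If $P\le n\tau$, at most $\delta n$ hospitals have load greater than $z$. Every other hospital ends with rank at least $r_h(z)$. Omitting the former lowers the average by at most $\delta k$. ∎

In the remaining cases, many hospitals stay open until time $t$. Let $Z_h$ be the number of rings of the clock of $h$ in $[0,t]$, and put
$$W=\frac\delta4\,n\,e^{-(1-\delta/3)L}=\frac{\delta e^{\delta L/3}}{4L}\,\tau\ln n .$$
Since $L\to\infty$, we have $\tau\ln n=o(W)$.

**Lemma 3.3.** *If $\beta>\delta$, or if (1) holds, then whp at least $W$ hospitals satisfy $\theta_h(Z_h)\ge q$.*

*Proof.* Reveal $\rho_h$ up to a stopping index $i$, and let $S$ be a set of at most $k+q$ ranks determined by the revealed entries. Each later entry with index at most $\delta N/2$ lies in $S$ with conditional probability at most
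$$p=\frac{k+q}{(1-\delta/2)N}<1 .$$
The variable $Z_h$ is Poisson with mean $t$ and is independent of $\rho_h$. Hence the probability that no entry with index in $(i,Z_h]$ lies in $S$ is at least
$$\mathbb E[(1-p)^{Z_h}]-\Pr[Z_h>\delta N/2]\ \ge\ e^{-pt}-e^{-\delta N/2}\ \ge\ \tfrac12e^{-(1-\delta/3)L}.\tag{2}$$
Here we used $t=o(n)$, $L\le\ln n$, and $pt\le(1+o(1))\frac{1-\delta}{1-\delta/2}L\le(1-\delta/3)L$.

Suppose that $\beta>\delta$. Taking $i=\sigma_h$ and $S=[a_h(Y_h)]$ shows that $\Pr[\theta_h(Z_h)\ge q]$ is at least $\beta_h$ times the right side of (2).

Suppose that (1) holds, and take $i=0$ and $S=[k+q]$. A hospital that has seen no rank in $S$ has threshold at least $\min\{q,k\}=q$. So $\Pr[\theta_h(Z_h)\ge q]$ is at least the right side of (2).

In both cases, the expected number of hospitals with $\theta_h(Z_h)\ge q$ is at least $2W$. These events are independent, so the Chernoff bound completes the proof. ∎

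**Lemma 3.4.** *If $\beta>\delta$, or if (1) holds, then whp $P\ge(1-o(1))nt$.*

*Proof.* Follow the process until the first of four events:

- time $t$ is reached;
- DA ends;
- some load reaches $N/2$;
- fewer than $W$ hospitals are open.

Up to time $t$, the load of $h$ is at most $Z_h$ and its threshold is at least $\theta_h(Z_h)$. By $t=o(n)$ and Lemma 3.3, whp neither of the last two events occurs. To exclude the second, fix a doctor $d$. We bound three quantities in the stopped process.

*Strong proposals.* Call a proposal *strong* if it goes to an open hospital and has rank at most $q$. A strong proposal is accepted. The doctor is then displaced at rate at most $2q/N$, so his conditional probability of being displaced before the process stops is at most $2qt/N\le1/e$. He can propose again only after being displaced. Hence $d$ makes more than $\lceil3\ln n\rceil$ strong proposals with probability at most $n^{-3}$.

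*Proposals to open hospitals.* At an open hospital, all ranks in $[q]$ are unused. A proposal to it is therefore strong with conditional probability at least $q/N$. Let
$$w=\lceil40(N/q)\ln n\rceil=O(\tau\ln n)=o(W).$$
By Fact 2.1 and the previous step, $d$ makes $w$ proposals to open hospitals with probability $O(n^{-3})$.

*Rings.* A hospital that is open now has always been open. So while $d$ has made fewer than $w$ proposals to open hospitals, at least $W/2$ open hospitals are untried by him. Each ring at which he is selected then produces such a proposal with probability at least $W/(2n)$. Let $b=\lceil4wn/W\rceil=o(n)$. By Fact 2.1, he is selected at $b$ or more rings with probability at most $O(n^{-3})+e^{-w/4}=O(n^{-3})$.

By a union bound, whp every doctor makes fewer than $b<n$ proposals, so DA is still running at time $t$. While the selected doctor has made fewer than $b$ proposals, rings are wasted at rate at most $b$. By Markov's inequality, whp $o(nt)$ rings are wasted. The total number of rings in $[0,t]$ is Poisson with mean $nt$, and the lemma follows. ∎

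*Proof of Theorem 3.1.* Recall that $R_D=P/n-1$ and $\tau\to\infty$. Part 1 follows from Lemma 3.2 if $\beta\le\delta$, and from Lemma 3.4 otherwise. Part 2 follows from Lemma 3.4. ∎

### 3.2 A Matching Upper Bound

Now let every hospital be $k$-satisficing. A hospital is *satisfied* once it holds one of its top $k$ doctors, and that pair never separates. We show that almost all hospitals are satisfied after about $n\tau$ proposals, and that DA ends soon afterwards.

In this subsection we condition only on the proposals, the answers, and which hospitals are satisfied. Consider a proposal to an unsatisfied hospital with load $m$. It satisfies the hospital with probability $k/(N-m)$. Given that it does not, it is accepted with probability $1/(m+1)$, since the relative order of the $m+1$ proposers is uniform. Put
$$\kappa=k/N,\qquad u=\lceil3\kappa^{-1}\ln n\rceil=o(n),\qquad m_0=\lceil1/(40\kappa)\rceil .$$

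**Lemma 3.5.** *Fix $\delta>0$. The following hold whp.*

1. *No doctor makes more than $u$ proposals to unsatisfied hospitals, and every unsatisfied hospital always has load less than $u$.*
2. *If DA makes $\lceil0.9n\tau\rceil$ proposals, then by that point every load is at least $m_0$.*
3. *If DA makes $\lceil(1+\delta)n\tau\rceil$ proposals, then by that point at most $2u$ hospitals are unsatisfied.*

*Proof.* *Part 1.* A violation by a given doctor or hospital requires $u$ successive failures, in trials that succeed with probability at least $\kappa$. This has probability at most $n^{-3}$.

*Part 2.* Fix $h$. Call a proposal a trial if its proposer has not yet tried $h$. Each trial goes to $h$ with probability at least $1/n$. While the load of $h$ is below $m_0$, at most $(m_0-1)n$ proposals are not trials.

If $m_0=1$, the failure probability is at most $e^{-0.9\tau}\le n^{-1.7}$. If $m_0\ge2$, then $k<N/40$, so $\tau\ge39\ln n$ and $m_0=o(\tau)$. Failure then requires $\lceil0.8n\tau\rceil$ trials with fewer than $m_0$ successes. By Fact 2.1, this has probability at most $e^{-\tau/10}\le n^{-3}$. Take a union bound over $h$.

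*Part 3.* Stop the process if Part 1 is violated. When $i>2u$ hospitals are unsatisfied, the selected doctor has tried at most $u$ of them. His proposal satisfies a hospital with probability at least $\kappa(i-u)/n$. So the number of proposals made while more than $2u$ hospitals are unsatisfied is dominated by a sum of independent geometric variables with mean
$$\frac n\kappa\sum_{i=2u+1}^n\frac1{i-u}\ \le\ \frac n\kappa\ln\frac nu\ \le\ N\tau .$$
The variance of this sum is at most $(n/\kappa)^2/u=o((n\tau)^2)$. Apply Chebyshev's inequality. ∎

**Lemma 3.6.** *For every fixed $\delta>0$, whp $P\le(1+2\delta)n\tau$.*

*Proof.* Consider the state after $\lceil(1+\delta)n\tau\rceil$ proposals. We may assume that DA is still running and that the conclusions of Lemma 3.5 hold so far. All hospitals are matched, so exactly one doctor is free.

Divide the remaining proposals into *runs*, each ending with an acceptance or with the end of DA. Stop before any run at whose start an unsatisfied hospital has load at least $u$. By Lemma 3.5, whp this never happens.

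A proposal to an unsatisfied hospital now meets a load $m$ with $m_0\le m<u$. Thus
$$\kappa\le\frac k{N-m}\le1.2\kappa\le0.6,\qquad \frac1{m+1}\le\min\left\{\tfrac12,\,40\kappa\right\}.$$
The proposal is accepted with probability at most $42\kappa$, and satisfies the hospital with probability at least $\kappa$. At most $2u$ hospitals remain to be satisfied, so the expected number of runs is at most $84u+1$. Also, since $1-y\ge e^{-2y}$ on $[0,0.6]$, the proposal is rejected with probability at least $e^{-100\kappa}$.

Let $x=(\ln\tau)/200$. At the start of a run, let $v$ be the number of unsatisfied hospitals that the free doctor has not tried. There are two cases.

- *$v\kappa\ge x$.* The number $X$ of these hospitals that have him in their top $k$ dominates $\mathrm{Bin}(v,\kappa)$, and the run ends no later than his first proposal to one of them. By Fact 2.3, its expected length is at most $N\,\mathbb E\big[\frac1{X+1}\big]\le\frac{N}{(v+1)\kappa}\le\frac Nx$.
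- *$v\kappa<x$.* The run has length at most $n$, and it ends DA with probability at least $e^{-100x}=\tau^{-1/2}$. The expected number of such runs is therefore at most $\sqrt\tau$.

The expected number of remaining proposals is thus at most
$$N\left(\frac{84u+1}{x}+\sqrt\tau\right)=O\left(n\tau\cdot\frac{\ln n}{L\ln\tau}\right)+o(n\tau).$$
Both $L$ and $\ln\tau$ tend to infinity, and their sum is $\ln(nL/\ln n)\ge\frac12\ln n$. Hence $\ln n=o(L\ln\tau)$, and the whole expression is $o(n\tau)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.* Satisficing is at most $k$-loyal. The claim for $R_D$ therefore follows from Lemma 3.6 and Part 2 of Theorem 3.1.

Under satisficing, $Y_h$ is the first entry of $\rho_h$ that lies in $[k]$. These variables are independent and uniform on $[k]$, so their sum is whp $(\frac12+o(1))nk$. A hospital that ends satisfied has rank $Y_h$, and any other hospital has a larger rank. It remains to show that the set $U$ of hospitals that end unsatisfied has total rank $o(nk)$ whp.

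The unmatched doctor has tried all of $U$, so whp $|U|\le u$ by Lemma 3.5. Since whp $P\ge\lceil0.9n\tau\rceil$, the same lemma shows that every load is at least $m_0$. An unsatisfied hospital holds its best proposer, so its rank is at most $M_h=\min_{i\le m_0}\rho_h(i)$.

For integers $y\ge0$ we have $\Pr[M_h>y]\le e^{-ym_0/N}\le e^{-y/(40k)}$, which gives $\mathbb E[\sum_hM_h^2]=O(nk^2)$. By the Cauchy–Schwarz inequality, Markov's inequality and $u=o(n)$, whp
$$\sum_{h\in U}M_h\le\Big(u\sum_hM_h^2\Big)^{1/2}=o(nk).\qquad∎$$

## 4 Arbitrary Hospitals

In this section loyalty is additive. The hospitals' preferences form a fixed *profile*, and the doctors' preferences remain independent and uniformly random.

### 4.1 Loyalty 1

**Theorem 4.1.** *For every sufficiently large $n$, there is a profile such that under every order:*

1. *with loyalty $0$, $\mathbb E[R_D]=O(\log n)$;*
2. *with loyalty $1$, $R_D\ge n/5000$ with probability at least $3/4$, and hence $\mathbb E[R_D]=\Theta(n)$.*

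The profile contains a few doctors whom almost no hospital wants. Without loyalty, one of them is soon left unmatched, which ends the competition. With loyalty $1$, each is likely to secure a position that he would otherwise risk losing. The market must then exclude a doctor who is far harder to exclude.

**The Construction.** Put
$$\ell=\lceil\log_2n\rceil,\qquad \Lambda=\ell+3H_n+1,\qquad D=\lceil100\Lambda\rceil .$$
The doctors are ordered by the common list
$$d_{n-\ell+1}\succ d_{n-\ell}\succ\dots\succ d_1\succ x_1\succ\dots\succ x_\ell .$$
We call $d_{n-\ell+1}$ the *star* and $x_1,\dots,x_\ell$ the *guards*. For $i\in[\ell]$, the $i$th *pivot* is $p_i=d_{Di^2}$. Each hospital *promotes* one or two doctors to the top, and otherwise follows the common list.

- For $j\in[n-\ell]$, the hospital $h_j$ promotes $d_j$. We call it the *home* of $d_j$. The star has rank $2$ there.
- For $i\in[\ell]$, the *gate* $g_i$ ranks $p_i$ first and $x_i$ second. The star has rank $3$ there.

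**Lemma 4.1.** *With loyalty $0$, $\mathbb E[P]=O(n\log n)$.*

*Proof.* Let $I$ be the least $i$ such that $p_i$ prefers $g_i$ to his home. Then $\Pr[I=i]=2^{-i}$, and no such index exists with probability at most $1/n$. Condition on $I=i$. Call the guards and $d_1,\dots,d_{Di^2}$ *low*, and the other doctors *high*. The high doctors' preferences are still independent and uniform.

Consider any moment at which every hospital has received a proposal from a high doctor. A low doctor can then be held only by a hospital that promotes him. If all low doctors were matched, $x_i$ would be at $g_i$, and so $p_i$ would be at home. This is impossible, because $p_i$ would first have proposed to $g_i$ and stayed there. Hence the unique free doctor is low.

So high doctors stop proposing once they have jointly tried every hospital. By the coupon collector bound, they make at most $nH_n$ proposals in expectation. Each low doctor makes at most $n$. Therefore
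$$\mathbb E[P]\le\sum_{i\ge1}2^{-i}\,n\,(H_n+\ell+Di^2)+\frac{nN}{n}=O(n\log n).\qquad∎$$

From now on the loyalty is $1$. A proposer must be at least two positions better than the incumbent, and doctors of rank $1$ or $2$ are never displaced. Let $A$ denote the current number of doctors held by their own homes. It never decreases.

**Lemma 4.2.** *Whenever $d_j$ is free, at least $j-3-A$ homes would accept him. He has tried none of them.*

*Proof.* A home that would reject $d_j$ holds its own doctor, or one of the $n-\ell+1-j$ doctors above $d_j$ in the common list, or one of the two doctors directly below him. There are at most $A+n-\ell+3-j$ such homes, out of $n-\ell$. The second statement is Observation 2.1. ∎

**Lemma 4.3.** *With probability at least $0.9$, the doctor who ends unmatched is not a guard.*

*Proof.* Call a proposal to $g_i$ an *intrusion* if it comes from $p_i$ or from the star. If $x_i$ proposes to $g_i$ before any intrusion, he is accepted and stays forever. Run the clocks, and let $\zeta$ be the first time at which one of the following occurs:

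- (a) every guard has proposed to his gate;
- (b) DA ends;
- (c) there is an intrusion;
- (d) $A$ exceeds $D/4$.

If neither (c) nor (d) occurs at time $\zeta$, no guard ends unmatched. So it suffices to bound the probabilities of (c) and (d).

We first show that $\mathbb E[\zeta]\le\ell+3H_n$, by splitting the time before $\zeta$ according to the selected doctor.

*The guards.* Once a guard's gate rings while he is selected, he is never selected again. The guards thus use expected time at most $\ell$ in total.

*The doctors $d_1$ and $d_2$.* A doctor needs expected selected time $H_n$ to try all hospitals. These two use expected time at most $2H_n$.

*The doctors $d_j$ with $j\ge3$.* After these doctors have been selected for a total time of mean $H_n$, every hospital has received a proposal from one of them. At every hospital, each of them is at least two positions above every guard who is not promoted there. From then on, all hospitals are matched, and a guard can be held only by his gate. Before $\zeta$, some guard has not yet tried his gate, so he is the unique free doctor. Hence these doctors use expected time at most $H_n$.

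This proves $\mathbb E[\zeta]\le\Lambda-1$. The quantity $A$ increases at rate at most $1$. By Fact 2.2 and Markov's inequality, (d) has probability at most $4\Lambda/D$.

Next, fix $j\ge D$, and let $T_j$ be the time for which $d_j$ is selected before $\zeta$. A matched doctor is displaced at rate at most $1$, so the expected number of times that $d_j$ is accepted up to $\zeta$ is at most $1+\mathbb E[\zeta]\le\Lambda$. By Lemma 4.2, while he is selected he is accepted at rate at least $j-3-D/4\ge j/2$. Fact 2.2 gives
$$\mathbb E[T_j]\le2\Lambda/j .$$
A selected pivot intrudes at rate at most $1$, and the selected star at rate at most $\ell$. So (c) has probability at most
$$\sum_{i=1}^\ell\frac{2\Lambda}{Di^2}+\frac{2\Lambda\ell}{n-\ell+1}\le\frac{4\Lambda}D+o(1).$$
The two probabilities sum to at most $0.08+o(1)$. ∎

*Proof of Theorem 4.1.* Part 1 is Lemma 4.1. For Part 2, we show that many doctors are likely to end at home.

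The star is accepted by a home at most once. Let $\mathcal B$ be the event that this happens while $A<n/4$, at a home $h_j$ with $j\le n/20$. When the star is free and $A<n/4$, at least $n/2$ homes would accept him by Lemma 4.2, and each is equally likely to receive his next proposal. Hence $\Pr[\mathcal B]\le1/10$.

By Lemma 4.3, with probability at least $0.8$, the event $\mathcal B$ fails and the unmatched doctor is some $d_j$. There are two cases.

- If $j>n/20$, then no home would accept $d_j$ at the end. Lemma 4.2 gives $A\ge j-3\ge n/25$.
- If $j\le n/20$, then $d_j$ was rejected by his own home, which must have held the star. Since $\mathcal B$ fails, $A\ge n/4$.

The ranks that doctors give their homes are independent and uniform on $[n]$. Whp, at most $n/50$ of them are at most $n/100$. So with probability at least $3/4$, at least $n/50$ matched doctors have rank greater than $n/100$, and $R_D\ge n/5000$. ∎

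### 4.2 General Loyalty

**Theorem 4.2.** *There is a constant $c>0$ such that the following holds for additive loyalty $k\le n-2$, with $j=n-k$.*

1. *For every profile and every order, $\mathbb E[R_D]\le H_n+2j$.*
2. *For some profile and some order, $\mathbb E[R_D]\ge cj/\ln j$.*

**An Upper Bound.** We show that few doctors are ever displaced.

*Proof of Part 1.* Since $R_D\le n$, we may assume that $j<n/2$. A doctor of rank at most $k+1$ is never displaced, and a doctor accepted by a nonempty hospital has rank at most $j\le k$. Let $B_d$ be the set of hospitals that have $d$ in their last $j$ positions. Call $d$ *exposed* if his first acceptance is by an empty hospital in $B_d$. Only exposed doctors can ever be displaced.

Fix $d$. When $i$ empty hospitals remain, let $Q_i$ be the fraction of them that lie in $B_d$. Let $\mathcal G_i$ be the history up to the moment when we learn that the current proposal goes to one of these $i$ hospitals, but not to which. No doctor has tried an empty hospital, so given $\mathcal G_i$ the target is uniform among them. Hence $Q_n,Q_{n-1},\dots,Q_1$ is a martingale with respect to $\mathcal G_n,\dots,\mathcal G_1$.

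If $d$'s first acceptance is by an empty hospital, let $J$ be the number of empty hospitals just before it. Otherwise let $J=1$. This is a stopping index, so
$$\Pr[d\text{ is exposed}]\le\mathbb E[Q_J]=|B_d|/n .$$
Since $\sum_d|B_d|=nj$, the expected number of exposed doctors is at most $j$.

Filling all hospitals takes at most $nH_n$ proposals in expectation. Afterwards, the only possible proposers are the doctor who is free at that moment and the exposed doctors. Thus $\mathbb E[P]\le nH_n+n(j+1)$. ∎

**A Lower Bound.** We pad the hospitals' lists so that a smaller uniform market with little loyalty toward its top candidates' rivals sits inside the original one, and then apply Theorem 3.1 to it.

*Proof of Part 2.* Part 2 of Theorem 3.1 implies the following for some constant $C\ge3$. Consider a uniform market with $n'\ge C$ hospitals and $n'+1$ doctors, whose rules satisfy (1) with $k$ replaced by an integer $s\in[C\ln n',n'/2]$. Then, under any order, its number of proposals $P'$ satisfies
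$$\mathbb E[P']\ge n'^2/(4s).\tag{3}$$
Indeed, counterexamples for arbitrarily large $C$ would form a sequence contradicting that theorem.

Since $R_D\ge1$, we may assume that $j$ exceeds a large constant. Let
$$s=\lceil2C\ln j\rceil,\qquad F=\max\{0,k+1-s\},\qquad n'=n-F .$$
Then $j\le n'\le j+s\le j^2$, so $C\ln n'\le s\le n'/2$.

Designate $F$ doctors as *fillers*, and call the other $n'+1$ doctors *active*. Each hospital independently orders the active doctors uniformly at random, and inserts the fillers directly after the first $s$ of them. The order always selects the free doctor of smallest index, with the fillers indexed first.

Every filler has rank at most $k+1$ everywhere. So the fillers occupy $F$ hospitals, which accept no further proposals. The other $n'$ hospitals and the active doctors form a uniform market with an induced rule. An incumbent whose rank among the active doctors is $r>s$ has true rank $r+F$, giving the true threshold $r+F-k-1\ge r-s$. The hospital therefore accepts its first $\min\{r-s,s\}$ active doctors. Thus the induced rule satisfies (1) with parameter $s$, and (3) applies.

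In an active doctor's list, the positions of these $n'$ hospitals form a uniformly random subset of $[n]$, independent of the run of the smaller market. By Fact 2.3, if he makes $i$ proposals there, he makes at least $iN/(n'+1)$ proposals overall in expectation. Hence
$$\mathbb E[P]\ge\frac N{n'+1}\cdot\frac{n'^2}{4s}\ge\frac{nj}{8s}.$$
By averaging, some fixed profile has $\mathbb E[R_D]\ge j/(8s)-1=\Omega(j/\ln j)$. ∎

## 5 Discussion

The effect of loyalty depends on its shape as well as its strength. Under uniform preferences, the optimal trade-off comes from being completely loyal to good matches, and loyalty to poor matches can hurt doctors by prolonging the competition. Under other hospital preferences, even the smallest additive loyalty can move doctors from logarithmic to linear rank.

Several questions remain. Our frontier covers $\ln n\ll k\le n/2$, and we have not determined it outside this range. Theorem 3.1 concerns rules based on the two ranks. It does not cover hospitals that count their proposals or that single out a named doctor. Theorem 4.2 leaves a logarithmic gap. Finally, the profile of Theorem 4.1 is built for the purpose, and it would be interesting to know whether small loyalty also harms doctors under standard models of correlated preferences.
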